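# Horizon-Free Reinforcement Learning without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When values are normalized to $[0,1]$, model-based algorithms learn a tabular Markov decision process (MDP) from a number of episodes that is at most polylogarithmic in the horizon $H$. The known guarantees for efficient model-free algorithms, which cannot store a transition table, are polynomial in $H$. We show that this gap is not inherent. For stationary episodic MDPs with $S$ states and $A$ actions, we give an actor-critic algorithm that stores $O(SA)$ numbers and explores online, without a simulator. It returns an $\epsilon$-optimal policy after $\widetilde O(SA/\epsilon^2+\mathrm{poly}(S,A)/\epsilon)$ episodes. The leading term is independent of $H$ and minimax optimal up to one logarithm. The horizon enters only through logarithms in the second term.

## 1 Introduction

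Two resources limit a reinforcement learning (RL) algorithm: experience and memory. A model-based learner estimates all $S^2A$ transition probabilities, whereas a model-free learner keeps only objects the size of a policy or a value table. Whether the saving in memory must be paid for in experience is a long-standing question (Strehl et al., 2006; Jin et al., 2018).

The difference between the known guarantees is largest at long horizons. Jiang & Agarwal (2018) asked whether the number of episodes must grow polynomially with $H$ once returns are normalized. For model-based learners the answer is no (Wang et al., 2020; Zhang et al., 2021). To our knowledge, no model-free algorithm was known to learn from $\mathrm{poly}(S,A,1/\epsilon,\log H)$ episodes. Testing deterministic policies one by one takes little memory, but there are $A^S$ of them.

We give such an algorithm for stationary episodic MDPs, and its leading term is optimal up to a logarithm (Theorem 3.8). We first show that a conservative policy update changes every expected visit count by a small relative amount, whatever the horizon. This lets us explore with a single stored roll-in policy. We then construct a critic that repeatedly aggregates the states into two cells and converges at a horizon-free rate. Finally, we use the critic to reshape the reward, so that all but logarithmically many batches of data can be small.

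## 2 Background

### 2.1 Setting

The MDP has a state set $\mathcal S$ of size $S$ and an action set $\mathcal A$ of size $A\ge2$. Each episode starts in a state drawn from $\rho$. Playing $a$ in $s$ produces a reward in $[0,1]$ and a next state in $\mathcal S\cup\{\dagger\}$, with a joint law that depends only on $(s,a)$. The episode ends at $\dagger$. We write $r(s,a)$ for the mean reward, $P$ for the transition kernel and $V^\pi$ for the expected total reward. Policies may depend on the history unless they are called stationary.

**Assumption 2.1.** From every state and under every policy, the expected episode length is at most $H$ and the expected total reward is at most $1$.

This covers goal-reaching problems with sparse rewards, as well as discounted problems (Section 3.6). The learner knows $\mathcal S$ and $\mathcal A$, but not $\rho$, $P$, $r$ or $H$, and can only run episodes. A policy is $\epsilon$-optimal if $V^\pi(\rho)\ge V^*(\rho)-\epsilon$.

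Following Strehl et al. (2006) and Jin et al. (2018), an algorithm is *model-free* if it stores $o(S^2A)$ numbers. Ours uses only counts, running sums and elementary arithmetic on them. We write $\ell=\log(SA/(\epsilon\delta))$ and $\ell_H=\log(SAH/(\epsilon\delta))$, and $\widetilde O$ hides powers of $\ell_H$.

### 2.2 Horizon-Free Bounds for Model-Based Methods

Wang et al. (2020) obtained the first bound polylogarithmic in $H$. Zhang et al. (2021) improved it to $\widetilde O(SA/\epsilon^2+S^2A/\epsilon)$ episodes. Li et al. (2021) and Zhang et al. (2022) removed $H$ entirely, at the price of a worse dependence on $S$ and $A$. Tarbouriech et al. (2021) treated stochastic shortest paths. All of these methods keep the data or a table of transition counts.

Apart from the last, these works use episodes of fixed length $H$. An optimal policy then has $SH$ entries, so it cannot in general be stored in $O(SA)$ memory. We therefore study the stationary formulation, where the memory question is meaningful.

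### 2.3 Bounds for Model-Free Methods

Online variants of Q-learning reach the optimal rate only after a burn-in that is polynomial in the horizon, or in a parameter that controls it (Zhang et al., 2020; Chen et al., 2021; Ji & Li, 2023).

The gap persists with a generative model. For discounted MDPs with $H=1/(1-\gamma)$, Jin et al. (2024), improving on Sidford et al. (2018), use the equivalent of
$$\widetilde O\big(SA/\epsilon^2+SAH\big)\tag{1}$$
episodes of length $H$ in our normalization. A model-based method needs only the first term (Li et al., 2020). Our aim is to remove the polynomial dependence on $H$ from (1), and to do so online.

## 3 Theoretical Analysis

We describe the components of the algorithm in turn and combine them in Section 3.5. Proofs are given in Appendix A. Fix $\epsilon,\delta\in(0,1)$ and set
$$n=(S+1)A,\quad \tau=\frac{\epsilon}{48n^2},\quad \beta=\frac{\tau}{8n},\quad \kappa=\frac\beta n,\quad \alpha=\frac1{4n},\quad \eta=\frac1{32n},\quad W=10^4n^2 .$$
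Note that $1/\kappa=384n^4/\epsilon$ and $S+2\le n$.

### 3.1 Truncated MDPs and Simulated Resets

Like Kearns & Singh (2002), we keep a set $K\subseteq\mathcal S$ of known states. The MDP $M_K$ merges all other states into one state $\bot$, where every action ends the episode with zero reward. This state is present even if $K=\mathcal S$. The start distribution $\nu$ of $M_K$ is the image of
$$(1-\beta)\rho+\beta\,\mathrm{Unif}(\mathcal S\cup\{\bot\}).$$
Thus $\nu(s)\ge\kappa$ for every state of $M_K$, and $M_K$ satisfies Assumption 2.1. Its set $I$ of state-action pairs has at most $n$ elements.

A *rollout* is an episode of $M_K$. To start one in a prescribed state $s\in K$, the learner runs a stored roll-in policy $\pi_{\rm in}$ in fresh episodes until one reaches $s$, and continues from there. We will maintain the following property:
$$\pi_{\rm in}\text{ reaches each }s\in K\text{ from }\rho\text{ with probability at least }\beta. \tag{2}$$

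The *occupancy* $x^\pi\in\mathbb R^I$ gives the expected number of visits to each pair in a rollout. We abbreviate $x=x^\pi$ and $x'=x^{\pi'}$. Every occupancy satisfies
$$\textstyle\sum_a x(s,a)=\nu(s)+\sum_{i\in I}x_iP(s\mid i). \tag{3}$$

For a signed reward $c\in\mathbb R^I$, let $\|c\|_x=\sum_i x_i|c_i|$. For a potential $v$ with $v(\dagger)=0$, the shaped reward (Ng et al., 1999) is
$$c^v(s,a)=c(s,a)+\textstyle\sum_{s'}P(s'\mid s,a)v(s')-v(s).$$
For stationary $\pi$, the advantage is $\mathrm{Adv}^\pi[c]=c^V$, where $V$ is the value function of $c$ under $\pi$. It has mean zero under each $\pi(\cdot\mid s)$ and is unchanged when $c$ is shaped. By (3), every policy $\pi'$ satisfies
$$\langle c^v,x'\rangle=\langle c,x'\rangle-\langle\nu,v\rangle,\qquad \langle \mathrm{Adv}^\pi[c],x'\rangle=\langle c,x'-x\rangle. \tag{4}$$

Estimates are computed from fresh batches. The algorithm has two phases. Within each phase we number the batches $j=1,2,\dots$ and put $L=\log(nj/\delta)$. Batch sizes are stated up to sufficiently large absolute constants.

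The proofs show that if all earlier batches met their guarantees, then batch $j$ meets its own with conditional probability at least $1-\delta/(4j^2)$. We call this *high probability*. All guarantees therefore hold together with probability at least $1-\delta$, and Lemmas 3.4–3.7 are stated on that event.

### 3.2 Conservative Updates and Centered Policies

Let $\pi$ be stationary with full support. For $i=(s,a)$, obtain $\pi^{+i}$ by multiplying $\pi(a\mid s)$ by $1+\alpha$ and renormalizing. This is a conservative update in the sense of Kakade & Langford (2002), confined to one state.

**Lemma 3.1 (Stability of occupancies).** For each $i\in I$ there are $h\in\mathbb R^I$ and $\mu\in[\alpha/2,\alpha]$ such that
$$x^{\pi^{+i}}=x+\mu h,\qquad |h|\le x\ \text{ entrywise},\qquad \langle c,h\rangle=x_i\,\mathrm{Adv}_i^\pi[c]\ \text{ for all }c.$$
In particular, $x_i|\mathrm{Adv}_i^\pi[c]|\le\|c\|_x$.

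The proof uses the known splitting of a policy at one state (Feinberg & Rothblum, 2012; see also Dadashi et al., 2019). We combine it with the logarithmic barrier on occupancies, which appears in interior-point methods (Ye, 2005) and in model-based exploration (Levy et al., 2023).

**Definition 3.2 (Centered policy).** Let $F_c(\pi)=\langle c,x\rangle+\sum_{i\in I}\log x_i$. A stationary full-support policy $\pi$ is *$c$-centered* if $F_c(\pi^{+i})\le F_c(\pi)+\eta$ for all $i$.

**Lemma 3.3 (From local to global optimality).** If $\pi$ is $c$-centered, then for every policy $\pi'$ and every $i$,
$$\langle c,x'-x\rangle+\tfrac12\|x'/x\|_1\le n,\qquad x_i|\mathrm{Adv}_i^\pi[c]|\le 2n. \tag{5}$$

The procedure $\mathrm{Actor}(c,\pi)$ looks for such a policy by repeating the following *sweep*:

1. For $\pi$ and each $\pi^{+i}$ in turn, estimate the expected visits to each state from $\Theta(n^6L/\kappa)$ rollouts. Multiply by the known action probabilities and substitute into $F_c$.
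2. If some estimated gain is at least $\eta/2$, move to that policy. Otherwise return $\pi$.

**Lemma 3.4 (Actor).** Suppose that $\|c\|_{x'}\le W$ for every policy $\pi'$ evaluated in a sweep. Then the sweep either increases $F_c$ by at least $\eta/4$ or returns a $c$-centered policy.

### 3.3 Exploration with One Roll-in Policy

Storing a roll-in policy for each known state could take as much memory as a model. A single $0$-centered policy can replace them all, because (5) then gives $x'\le2nx$ for every $\pi'$.

The procedure $\mathrm{Explore}$ is the first phase. It starts with $K=\emptyset$ and uniform $\pi$, and repeats:

1. Set $\pi\leftarrow\mathrm{Actor}(0,\pi)$ in $M_K$. The rows of $\pi$ for $\mathcal S\setminus K$ stay uniform.
2. Run $\pi$ from $\rho$ for $\Theta(L/\tau)$ episodes, and count how often each state is the first one visited outside $K$.
3. If some state has frequency at least $2\tau$, add one such state to $K$ and set $\pi_{\rm in}\leftarrow\pi$. Otherwise stop.

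**Lemma 3.5 (Exploration).** $\mathrm{Explore}$ maintains (2) and stops after $O(n^{13}\ell_H^2/\epsilon)$ episodes. At that point $\pi$ is $0$-centered, and every policy started from $\rho$ visits $\mathcal S\setminus K$ with probability at most $\epsilon/4$.

This is the only part of the algorithm whose cost depends on $H$.

### 3.4 A Critic Based on Two-Cell Aggregation

The actor is cheap only when its reward is small in the norm $\|\cdot\|_x$. The critic makes a reward small by shaping it. Let $\mathcal N=K\cup\{\bot,\dagger\}$, and define the weighted Bellman residuals of a potential $w$ by
$$b(s)=\textstyle\sum_a x(s,a)c^w(s,a)\quad(s\ne\dagger),\qquad b(\dagger)=-\sum_{s\neq\dagger}b(s).$$
Regard a rollout as a closed walk that starts and ends at $\dagger$. For $T\subset\mathcal N$, let $f(T)$ be its expected number of steps from $T$ to $\mathcal N\setminus T$.

The procedure $\mathrm{Critic}(c,\pi)$ starts with $w=0$ and repeats:

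1. Estimate $b$ from $\Theta(n^9L/\kappa)$ rollouts, using the sums in (9) below.
2. Sort the estimates and let $\Gamma$ be the largest gap between consecutive ones. If $\Gamma\le1/n$, return $w$.
3. Let $T$ be the set of nodes above this gap. Compute an empirical estimate $\hat f$ of $f(T)$ from $\Theta(L/\kappa)$ rollouts.
4. Add $\Gamma/(8\hat f)$ to $w$ on $T$, and subtract a constant so that $w(\dagger)=0$.

Aggregating states by their residuals is due to Bertsekas & Castañon (1989). The largest-gap rule comes from the matrix scaling algorithm of Linial et al. (2000). Updates along cuts are also used in the Laplacian solver of Henzinger et al. (2023).

**Lemma 3.6 (Critic).** Let $\pi$ be $c$-centered with $\|c\|_x\le W$. Then $\mathrm{Critic}(c,\pi)$ stops after $O(n^3\log n)$ iterations, and its output satisfies $x_i|c^w_i|\le4n$ for all $i$.

### 3.5 Model-Free Learning at the Minimax Rate

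The last procedure, $\mathrm{Estimate}(\pi,v,t)$, is the only one that looks at observed rewards. Let $m=\Theta\big(L(t^2/n+n^4/\kappa)\big)$.

1. Compute an estimate $\hat x$ of $x$ as in the actor, from $\Theta(L/\kappa)$ rollouts. Set $N_i=\lceil2m\hat x_i\rceil$.
2. Run $16m$ rollouts of $\pi$. With probability $\beta$, a rollout instead begins with a uniformly random pair of $I$ and then follows $\pi$.
3. Return $\hat r$, where $\hat r_i$ is the mean of $\text{reward}+v(s')-v(s)$ over the first $N_i$ visits to $i=(s,a)$.

**Lemma 3.7 (Estimating a shaped reward).** Let $\pi$ be stationary with full support. Suppose that $t\le1/\kappa$ and $t\,x_i|r_i^v|\le8n$ for all $i$. Then, simultaneously for all policies $\pi'$,
$$2t\,\|\hat r-r^v\|_{x'}\le\tfrac17\big(n+\|x'/x\|_1\big). \tag{6}$$

Here $v$ plays the part of the reference value in variance reduction (Sidford et al., 2018), and the proof uses a total-variance argument (Azar et al., 2013).

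**Theorem 3.8 (Horizon-free model-free RL).** Run $\mathrm{Explore}$, and keep its $K$, $\pi_{\rm in}$ and $\pi$. Set $v=0$ and $t=n$. In the second phase, while $t<12n/\epsilon$, perform
$$\begin{aligned}
c&\leftarrow 2t\cdot\mathrm{Estimate}(\pi,v,t),\\
\pi&\leftarrow\mathrm{Actor}(c,\pi),\\
v&\leftarrow v+\mathrm{Critic}(c,\pi)/(2t),\\
t&\leftarrow2t .
\end{aligned}$$
Output $\pi$, playing uniformly outside $K$. This algorithm stores $O(SA)$ numbers. Under Assumption 2.1, with probability at least $1-\delta$ it outputs an $\epsilon$-optimal policy after
$$O\left(\frac{SA\,\ell}{\epsilon^2}+\frac{(SA)^{16}\,\ell_H^3}{\epsilon}\right) \tag{7}$$
episodes.

The induction over $t$ balances coverage against suboptimality, as in the contextual bandit analysis of Agarwal et al. (2014). The standard bandit lower bound argument (Auer et al., 2002) shows that the leading term is tight up to $\ell$, even with unlimited memory.

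**Proposition 3.9 (Lower bound).** Let $\epsilon\le1/32$. Suppose that on every MDP satisfying Assumption 2.1, an algorithm returns an $\epsilon$-optimal policy within $N$ episodes with probability at least $0.9$. Then $N>SA/(2048\epsilon^2)$.

### 3.6 Consequences for Discounted MDPs

Consider a discounted MDP with rewards in $[0,1]$ that can be restarted from $\rho$. Scale the rewards by $1-\gamma$ and end the episode with probability $1-\gamma$ after each step. Assumption 2.1 then holds with $H=1/(1-\gamma)$. For unnormalized accuracy $\epsilon'=\epsilon H$, the bound (7) amounts to
$$\widetilde O\big(SAH^3/\epsilon'^2+(SA)^{16}H^2/\epsilon'\big)$$
transitions. Up to logarithms, the first term dominates for all $\epsilon'\le H/(SA)^{15}$, whereas (1) requires $\epsilon'\le\sqrt H$.

The guarantee behind (1) holds at all start states, while ours concerns $\rho$. With a generative model, the stronger guarantee follows by taking $\rho$ uniform and replacing $\epsilon$ by $\epsilon/S$. This leaves the dependence on $H$ unchanged.

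## 4 Conclusion

In stationary episodic MDPs, a transition model is not needed for horizon-free learning. Memory $O(SA)$ suffices to reach the minimax rate, up to a logarithm, after a burn-in that is only polylogarithmic in $H$. The exponent of $SA$ in the lower-order term is far too large for practical use, and we have not tried to minimize it. We leave open whether the remaining logarithms of $H$ can be removed and whether a comparable regret bound holds.

## A Proofs

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). If $\mathbb E|Z|^k\le\frac{k!}2\sigma^2B^{k-2}$ for all $k\ge2$, then the mean of $m$ independent copies of $Z$ deviates from $\mathbb EZ$ by more than $u$ with probability at most $2\exp(-mu^2/(2\sigma^2+2Bu))$.

Each batch involves $O(n)$ concentration events. The factor $n$ inside $L$ pays for the union bound over them.

### A.1 Two Sampling Lemmas

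**Lemma A.1 (Sums along a rollout).** Let a rollout follow a stationary policy after an arbitrarily distributed first pair. Let $Z=\sum_k\phi(s_k,a_k,s_{k+1})$ with $0\le\phi\le B$. Suppose that $\mathbb EZ\le M$, and that $\mathbb E_sZ\le B$ when the policy is started in any state $s$. For $\xi\in(0,1]$, the mean of $m$ independent copies of $Z$ is within $\xi M$ of $\mathbb EZ$, except with probability $2\exp(-m\xi^2M/(72B))$.

*Proof.* We use Khasminskii's classical argument. Let $\lambda=1/(4B)$, and let $Z_{k+1}$ be the sum of the terms after the $k$-th term $\phi_k$. Telescoping gives
$$e^{\lambda Z}-1=\sum_k(e^{\lambda\phi_k}-1)e^{\lambda Z_{k+1}}\le2\lambda\sum_k\phi_ke^{\lambda Z_{k+1}}.$$
Apply this to sums truncated after $N$ terms. The Markov property and induction on $N$ give $\mathbb E_se^{\lambda Z}\le1+4\lambda B=2$. Monotone convergence removes the truncation.

The same display now gives $\mathbb Ee^{\lambda Z}-1\le4\lambda M=M/B$. Hence $\mathbb EZ^k\le\frac{k!}2(32BM)(4B)^{k-2}$, and Bernstein's inequality finishes the proof. ∎

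If $B\le2M/\kappa$, then $\Theta(L/(\kappa\xi^2))$ rollouts give accuracy $\xi M$ with high probability. For ordinary rollouts, $\nu\ge\kappa$ implies $\mathbb E_sZ\le\mathbb EZ/\kappa$. Taking $M=\mathbb EZ$ and $B=M/\kappa$, we conclude:
$$\text{a count with mean at least }\kappa\text{ is estimated to relative error }\xi\text{ by }\Theta\big(L/(\kappa\xi^2)\big)\text{ rollouts.} \tag{8}$$
In particular, this applies to the number of visits to any state.

**Lemma A.2 (Cost of rollouts).** Under (2), with high probability a batch of $m=\Omega(L/\beta)$ rollouts uses at most $9m$ episodes.

*Proof.* Each rollout needs a roll-in with probability at most $2\beta$, including those in $\mathrm{Estimate}$. By a Chernoff bound, at most $4\beta m$ rollouts need one, except with probability $e^{-2\beta m/3}$.

Each roll-in attempt succeeds with conditional probability at least $\beta$. So $8m$ attempts yield at least $4\beta m$ successes, except with probability $e^{-\beta m}$. Every other rollout uses at most one episode. ∎

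All our batches of rollouts are this large, so it suffices to count rollouts.

### A.2 Proof of Lemma 3.1

Let $i=(s,a)$. For $a'\in\mathcal A$, let $y^{a'}$ be the occupancy of the policy that always plays $a'$ at $s$ and follows $\pi$ elsewhere. These policies and $\pi$ all reach $s$ with the same probability $p>0$.

Let $e_{a'}$ be the probability of never returning to $s$ after playing $a'$ there. It is positive by Assumption 2.1. Put $\bar e=\sum_{a'}\pi(a'\mid s)e_{a'}$. Once $s$ is reached, the number of visits to it is geometric, so
$$y^{a'}(s,a')=p/e_{a'},\qquad x(s,a')=p\,\pi(a'\mid s)/\bar e.$$
The ratios $q_{a'}=x(s,a')/y^{a'}(s,a')$ therefore sum to one.

A solution of (3) with the action proportions of a stationary policy is the occupancy of that policy, because the policy's transition matrix has spectral radius below one. The vector $\sum_{a'}q_{a'}y^{a'}$ solves (3) and has the action proportions of $\pi$. It therefore equals $x$, and so $0\le q_ay^a\le x$.

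Set $h=q_a(y^a-x)$. Then $|h|\le x$. Advantages average to zero at the states other than $s$, so (4) gives
$$\langle c,h\rangle=q_ay^a_i\,\mathrm{Adv}_i^\pi[c]=x_i\,\mathrm{Adv}_i^\pi[c].$$
Finally, $(x+\alpha q_ay^a)/(1+\alpha q_a)$ solves (3) and has the action proportions of $\pi^{+i}$. It equals $x+\mu h$ with $\mu=\alpha/(1+\alpha q_a)$. ∎

### A.3 Proofs of Lemmas 3.3 and 3.4

*Lemma 3.3.* Let $D_i=x_i\,\mathrm{Adv}_i^\pi[c+1/x]$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, so Lemma 3.1 gives
$$\eta\ge F_c(\pi^{+i})-F_c(\pi)\ge\mu D_i-\mu^2n .$$
Hence $D_i\le2\eta/\alpha+\alpha n=1/2$. By (4),
$$\langle c,x'-x\rangle+\|x'/x\|_1-|I|=\sum_i\frac{x_i'}{x_i}D_i\le\tfrac12\|x'/x\|_1,$$
which proves the first claim.

The $D_i$ sum to zero at each state, so $|D_i|\le A/2$. Lemma 3.1 also gives $x_i|\mathrm{Adv}_i^\pi[1/x]|\le n$. The second claim follows by linearity. ∎

*Lemma 3.4.* By (8), the occupancies are estimated to relative error $\xi=\eta/(16W)=\Theta(n^{-3})$. Each value of $F_c$ then has error at most $\xi(W+2n)\le\eta/8$, and each gain has error at most $\eta/4$. An accepted move thus gains at least $\eta/4$. If no move is accepted, all true gains are below $\eta$. ∎

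### A.4 Proof of Lemma 3.5

By Chernoff bounds, with high probability step 3 adds a state only if its first-exit probability is at least $\tau$. Likewise, it stops only if all first-exit probabilities are at most $4\tau$. Since $K$ only grows, every $s\in K$ can be reached from $\rho$ within $K$ with probability at least $\tau$.

*Property (2).* After step 1 the policy $\pi$ is $0$-centered, so $x'\le2nx$ for all $\pi'$. Fix $s\in K$. Let $\pi'$ try to reach $s$ as above and switch to $\pi$ on arrival.

Let $p$ and $p'$ be the probabilities that $\pi$ and $\pi'$ reach $s$ from $\nu$. Their expected numbers of visits to $s$ are $pg$ and $p'g$ for the same $g\ge1$. Therefore
$$p\ge\frac{p'}{2n}\ge\frac{(1-\beta)\tau}{2n}\ge2\beta.$$
Started from $\rho$, the policy $\pi$ reaches $s$ with probability at least $p-\beta\ge\beta$. It reaches the newly added state with probability at least $\tau\ge\beta$. So (2) holds after step 3.

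*Leaving $K$.* At termination, a rollout of $\pi$ visits $\bot$ with probability at most $4S\tau+\beta\le3n\tau$. The state $\bot$ is visited at most once, so any other policy visits it with probability at most $6n^2\tau$. From $\rho$, this probability is at most $6n^2\tau/(1-\beta)\le\epsilon/4$.

*Cost.* Let $\Phi=\sum_{i\in I}\log(H/x_i)\ge0$. Initially $\Phi=A\log(AH)$, and each move of the actor lowers it by at least $\eta/4$. When a state is added to $K$:

- Rollouts are cut off later, so the occupancies of previously known states do not decrease.
- The probability of visiting $\bot$ stays in $[\kappa,1]$.
- Each new pair has occupancy at least $\kappa/A$.

Thus $\Phi$ increases by at most $2A\log(AH/\kappa)$. There are at most $S$ additions, and hence $O(n^2\ell_H)$ sweeps in total. Each sweep takes $O(n^7L/\kappa)$ rollouts, with $L=O(\ell_H)$. This dominates the cost of step 2 and gives the stated bound. ∎

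### A.5 Proof of Lemma 3.6

Let $f(z,z')$ be the expected number of steps from $z$ to $z'$ in the closed walk, so that $f(\dagger,s)=\nu(s)$. Let $b_0$ be the residual vector for $w=0$. By the definition of $b$, and by (4) for the node $\dagger$,
$$b(z)=b_0(z)+\sum_{z'}f(z,z')\big(w(z')-w(z)\big)\qquad(z\in\mathcal N).$$
Moreover $\sum_zb(z)=0$ and $\|b_0\|_2\le\|b_0\|_1\le2W$.

Assume for now that all estimates so far satisfy $\|\hat b-b\|_\infty\le1/(4n)$ and $f(T)/2\le\hat f\le2f(T)$.

*Progress.* A closed walk enters and leaves $T$ equally often. An update therefore replaces $b$ by
$$b^+=b-\mu(p_1-p_2),\qquad \mu=\frac{\Gamma f(T)}{8\hat f}\in\Big[\frac\Gamma{16},\frac\Gamma4\Big],$$
where $p_1$ and $p_2$ are probability vectors supported on $T$ and on its complement. Since $\Gamma>1/n$, we have $\min_Tb-\max_{\mathcal N\setminus T}b\ge\Gamma/2$. Hence
$$\|b^+\|_2^2\le\|b\|_2^2-\mu\Gamma+2\mu^2\le\|b\|_2^2-\Gamma^2/32.$$

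The entries of $b$ sum to zero and have range at most $n\Gamma$, so $\|b\|_2\le n^{3/2}\Gamma$. Each update thus multiplies $\|b\|_2^2$ by at most $1-1/(32n^3)$. By the last display, an update can occur only if $\|b\|_2^2\ge1/(32n^2)$. So there are $O(n^3\log n)$ updates.

At termination the range of $b$ is at most $(n-1)/n+1/(2n)\le1$. Therefore $\|b\|_1\le n$.

*Accuracy of the next estimates.* Define $\mathrm{TV}(w)=\sum_{z,z'}f(z,z')|w(z')-w(z)|$. An update raises it by at most $2\mu\le\Gamma/2$. The same update lowers $\|b\|_2$ by at least $\Gamma^2/(64\|b\|_2)\ge\Gamma/(64n^{3/2})$. Summing over the updates so far gives
$$\mathrm{TV}(w)\le64n^{3/2}W.$$
Since $f(\dagger,s)\ge\kappa$, we also have $\|w\|_\infty\le\mathrm{TV}(w)/\kappa$.

Let $\bar c(s)=\sum_a\pi(a\mid s)c(s,a)$. The estimate of $b(s)$ is the batch mean of
$$\sum_k\mathbf 1\{s_k=s\}\big(\bar c(s_k)+w(s_{k+1})-w(s_k)\big). \tag{9}$$
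For $b(\dagger)$ we use minus the same sum without the indicator.

In both cases the absolute value of a summand is at most $\psi=|\bar c(s_k)|+|w(s_{k+1})-w(s_k)|$. Put $M=65n^{3/2}W$. The sum of $\psi$ along a rollout has mean at most $W+\mathrm{TV}(w)\le M$. Since $|\bar c|\le W/\kappa$, we also have $\psi\le2M/\kappa$. Apply Lemma A.1 to the positive and negative parts of the summands, with $B=2M/\kappa$ and $\xi=1/(8nM)=\Theta(n^{-9/2})$. This gives accuracy $1/(4n)$ from $\Theta(n^9L/\kappa)$ rollouts.

The quantity $f(T)$ equals the mean number of exits from the side of the cut that does not contain $\dagger$. It is at least $\kappa$, so (8) applies with $\xi=1/2$. This justifies the assumed accuracy by induction.

*Size of the shaped reward.* Define the reward $u(s,a)=\sum_{a'}\pi(a'\mid s)c^w(s,a')$. It has the same value function under $\pi$ as $c^w$, and $\|u\|_x\le\|b\|_1\le n$. Consequently
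$$c^w=\mathrm{Adv}^\pi[c]-\mathrm{Adv}^\pi[u]+u.$$
After multiplication by $x_i$, the three terms are at most $2n$, $n$ and $n$ in absolute value, by (5) and Lemma 3.1. ∎

### A.6 Proof of Lemma 3.7

*The quotas are met.* By (8), $x/2\le\hat x\le3x/2$, and so $mx_i\le N_i\le3mx_i+1$.

Let $g_i\ge1$ be the expected number of visits to $i$ when the first pair is $i$. It bounds the expected number of visits from every start state. The mean number $M_i$ of visits in a rollout of step 2 satisfies $M_i\ge\max\{x_i/2,\kappa g_i\}$. Lemma A.1, with $B=M_i/\kappa$ and $\xi=1/2$, shows that with high probability the batch contains at least $8mM_i\ge3mx_i+1$ visits.

*Error at one pair.* Put $R=\|r^v\|_x\le8n^2/t$. Let $V\in[0,1]$ be the value function of $r$ under $\pi$ in $M_K$, and let $e=v-V$. The value function of $r^v$ is $-e$, so $\nu\ge\kappa$ gives $\|e\|_\infty\le R/\kappa$.

A sample at $i$ has the form
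$$Y=\text{reward}+\big(V(s')-V(s)\big)+\big(e(s')-e(s)\big).$$
Its mean is $r_i^v$, and $|Y|\le2+2R/\kappa$. Let $\sigma_i^2=\mathbb E_iY^2$. By the Markov property, the successive samples at $i$ can be read from an i.i.d. sequence drawn in advance. The number $N_i$ is fixed before the batch. Bernstein's inequality therefore gives, with high probability and for all $i$,
$$|\hat r_i-r_i^v|\lesssim\sqrt{\frac{\sigma_i^2L}{mx_i}}+\frac{(1+R/\kappa)L}{mx_i},$$
where $\lesssim$ hides an absolute constant.

Fix any $\pi'$, and write $U=\|x'/x\|_1$ and $\sigma^2=\sum_ix_i'\sigma_i^2$. By the Cauchy–Schwarz inequality,
$$\|\hat r-r^v\|_{x'}\lesssim\sqrt{\sigma^2UL/m}+(1+R/\kappa)UL/m. \tag{10}$$

*Total variance.* For a function $g$ with $g(\dagger)=0$, expanding the square and using (3) gives
$$\mathcal E(g,x'):=\sum_{i=(s,a)}x_i'\,\mathbb E_i\big(g(s')-g(s)\big)^2=-\langle\nu,g^2\rangle-2\sum_{i=(s,a)}x_i'\,g(s)\,\mathbb E_i\big[g(s')-g(s)\big].$$

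For $g=V$, the last expectation equals $\mathrm{Adv}_i^\pi[r]-r_i$. Lemma 3.1 gives $x_i|\mathrm{Adv}_i^\pi[r]|=x_i|\mathrm{Adv}_i^\pi[r^v]|\le R$. Since $\langle r,x'\rangle\le1$, we obtain $\mathcal E(V,x')\le2+2RU$.

For $g=e$, the expectation equals $r_i^v-\mathrm{Adv}_i^\pi[r]$. Under the weights $x$ the advantages cancel at each state, so $\mathcal E(e,x)\le2\|e\|_\infty R\le2R^2/\kappa$. Since $x'\le Ux$, we obtain $\mathcal E(e,x')\le2UR^2/\kappa$.

The squared rewards contribute at most $\langle r,x'\rangle\le1$. The square of a sum of three terms is at most three times the sum of their squares, so
$$\sigma^2\le9+6(R+R^2/\kappa)U.$$

Substitute this into (10), and use $tR\le8n^2$ and $t\le1/\kappa$:
$$t\|\hat r-r^v\|_{x'}\lesssim\sqrt{\frac{t^2L}{nm}}\,\sqrt{nU}+U\sqrt{\frac{n^4L}{\kappa m}}+U\frac{n^2L}{\kappa m}.$$
Since $\sqrt{nU}\le(n+U)/2$, a large enough constant in $m$ gives (6). ∎

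### A.7 Proof of Theorem 3.8

In $M_K$, let $J(\pi')=\langle r,x'\rangle$, $J^*=\max_{\pi'}J(\pi')$ and $\Delta(\pi')=J^*-J(\pi')$. We claim that whenever the loop condition is tested,
$$t\Delta(\pi)\le6n,\qquad \|x'/x\|_1\le6\big(n+t\Delta(\pi')\big)\ \text{ for all }\pi',\qquad t\,x_i|r_i^v|\le8n\ \text{ for all }i. \tag{11}$$
Initially $t=n$ and $v=0$. Then (11) follows from $0\le J\le1$ and from (5) with $c=0$.

Assume (11) and consider one iteration. The symbols $t,\pi,v$ denote the values at its start, and $\pi^+,v^+$ denote the new values.

*The estimated objective.* Since $t<12n/\epsilon\le1/\kappa$, Lemma 3.7 and (11) give
$$\|c-2t\,r^v\|_{x'}\le n+t\Delta(\pi')\qquad\text{for all }\pi'. \tag{12}$$
Define $G(\pi')=\langle c,x'\rangle-2t\big(J^*-\langle\nu,v\rangle\big)$. By (4) and (12),
$$-n-3t\Delta(\pi')\le G(\pi')\le n-t\Delta(\pi'). \tag{13}$$

*The actor.* Let $\pi'$ be stationary with full support, and put $U=\|x'/x\|_1$. From (11) and (13) we have $G(\pi)\ge-19n$ and $G(\pi')\le2n-U/6$. Using $\log z\le z/12+2$,
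$$F_c(\pi')-F_c(\pi)=G(\pi')-G(\pi)+\sum_i\log\frac{x_i'}{x_i}\le23n-\frac U{12}. \tag{14}$$
So every such policy with $F_c(\pi')\ge F_c(\pi)$ has $U\le276n$.

By (11), and by (6) with $\pi'=\pi$, we have $x_i|c_i|\le17n$. The policies just considered therefore satisfy $\|c\|_{x'}\le17\cdot276\,n^2\le W/2$. By Lemma 3.1, one conservative update at most doubles this norm. By induction, Lemma 3.4 applies to every sweep. By (14), the actor returns a $c$-centered policy $\pi^+$ after $O(n^2)$ sweeps.

Let $x^+$ be the occupancy of $\pi^+$. Combining (5) with (13) gives
$$t\Delta(\pi^+)+\tfrac12\|x'/x^+\|_1\le3n+3t\Delta(\pi')\qquad\text{for all }\pi'.$$
Taking $\pi'$ optimal shows that $t\Delta(\pi^+)\le3n$. The first two parts of (11) follow for $2t$ and $\pi^+$.

*The critic.* We have shown that $\|c\|_{x^+}\le W$, so Lemma 3.6 applies. Let $w$ be the critic's output. Then $2t\,r^{v^+}=c^w+(2t\,r^v-c)$, and (12) gives
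$$2t\,x_i^+|r_i^{v^+}|\le4n+n+t\Delta(\pi^+)\le8n.$$
This completes the induction.

*Optimality.* At termination, $\Delta(\pi)\le6n/t\le\epsilon/2$. In $M_K$, replacing $\nu$ by $\rho$ changes the value of any policy by at most $\beta$. By Lemma 3.5 and Assumption 2.1, truncation lowers the optimal value from $\rho$ by at most $\epsilon/4$. Rewards are nonnegative, so the true value of the output is at least its truncated value. Hence
$$V^*(\rho)-V^\pi(\rho)\le\epsilon/4+2\beta+\epsilon/2\le\epsilon.$$

*Episodes.* The second phase has $O(\log(12/\epsilon))$ iterations with $O(n^3\log n)$ batches each, so $L=O(\ell)$ throughout it. In one iteration:

- $\mathrm{Estimate}$ uses $O\big(\ell(t^2/n+n^4/\kappa)\big)$ rollouts.
- $\mathrm{Actor}$ uses $O(n^9\ell/\kappa)$ rollouts.
- $\mathrm{Critic}$ uses $O(n^{12}\ell\log n/\kappa)$ rollouts.

The terms $t^2/n$ form a geometric series with sum $O(n/\epsilon^2)$. By Lemma A.2, the phase uses $O(n\ell/\epsilon^2+n^{16}\ell^3/\epsilon)$ episodes. Adding the cost in Lemma 3.5 and using $n\le2SA$ gives (7).

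*Memory.* The algorithm stores $K$, $\pi$, $\pi_{\rm in}$, $v$, $w$, $c$ and $O(n)$ counters and sums for the current batch. The actor evaluates its candidates one at a time. Every sum is updated after each transition, so no trajectory is kept. The total is $O(SA)$ numbers. ∎

### A.8 Proof of Proposition 3.9

Let $\rho$ be uniform and let every episode last one step. Put $\theta=8\epsilon\le1/4$. At each state, independently choose a uniformly random action with Bernoulli reward of mean $1/2+\theta$. All other rewards are Bernoulli with mean $1/2$.

Suppose that $N\le SA/(32\theta^2)$, and stop the algorithm after $N$ episodes, with an arbitrary output if it has not finished. In a one-step MDP the output $\hat\pi$ is stationary.

Fix $s$ and the good actions at the other states. Let $\mathbb E_a$ refer to the instance in which $a$ is good at $s$, and $\mathbb E_0$ to the instance with no good action at $s$. Let $N(s,a)$ count the plays of $(s,a)$. The divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\theta)$ is at most $4\theta^2$. The chain rule and Pinsker's inequality give
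$$\mathbb E_a\hat\pi(a\mid s)\le\mathbb E_0\hat\pi(a\mid s)+\theta\sqrt{2\,\mathbb E_0N(s,a)}.$$
Since $\sum_a\mathbb E_0N(s,a)\le N/S$, the average of the right side over $a$ is at most $1/A+\theta\sqrt{2N/(SA)}\le3/4$.

The expected suboptimality is therefore at least $\theta/4=2\epsilon$. The assumed guarantee bounds it by $\epsilon+\theta/10=1.8\epsilon$, a contradiction. ∎
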